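# Limits of Replacing Query Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution procedures for querying the guarded fragments use the separation rule to replace a query clause, the negation of a Boolean conjunctive query, by simpler clauses. We ask whether any other replacement could do better. We allow every finite equality-free clause set that gives the same answers on all datasets, with fresh predicates, disjunction, recursion and function symbols. We show that a condensed query clause can be replaced by guarded clauses exactly when it is acyclic, and by loosely guarded clauses exactly when it is chordal.

Our main result concerns cost. For range-restricted clauses with at most two negative literals, we count the ground inferences needed to confirm the answer 'No', granting the prover the best choice at every split. The best exponent, in the size of the dataset, lies between the entropic width and the submodular width of the condensed query. The lower bound needs no complexity assumption. It gives the exact exponent for chordal queries and for cycles, and shows that a class of condensed queries has bounded exponent exactly when it has bounded submodular width.

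## 1. Introduction

To answer a Boolean conjunctive query (BCQ) $q$ by resolution, one negates it and obtains a *query clause* $Q$. Zheng and Schmidt [24, 25] decide BCQ answering over the guarded and the loosely guarded fragment in this way. Their first step is to cut $Q$ into pieces with the separation rule **Sep** [23], which links the pieces by fresh predicate symbols called *definers*. An acyclic query clause disappears in this step, leaving only guarded clauses. A cyclic one leaves a remainder, which needs a special resolution rule.

**Sep** is only one way of replacing $Q$. Another replacement might guess a colouring of the data, name tuples by Skolem terms, or recurse. In this paper we ask how much such replacements can gain. Can they turn more query clauses into (loosely) guarded clauses? Can they make the prover do less work?

The difficulty lies in disjunction. For Horn clauses, one unfolds a refutation into a tree-like dataset and reads off a decomposition of the query. This argument fails for the guarded clauses
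$$\lnot E(x,y)\lor P(x)\lor P(y),\qquad \lnot E(x,y)\lor\lnot P(x)\lor\lnot P(y),$$
which refute a triangle but are satisfiable on every tree. Disjunction also lets a prover divide the data and treat the parts differently, as the fastest known combinatorial query algorithms do [1, 2, 20]. A lower bound must hold for every such division.

We construct datasets that contain no match of $q$, but on which every model of the replacement looks locally like an interpretation of the query itself. The refutation of the query can then be replayed inside the model until it reaches an expensive inference. A product construction turns this one inference into many.

### Contributions

Let $Q$ be condensed, and let clause sets be finite and equality-free.

1. $Q$ has a replacement by guarded clauses iff it is acyclic, and by loosely guarded clauses iff it is chordal (Theorem 5.1).
2. Let $Q$ be cyclic. There is one sequence of datasets $D$, without matches of $q$, on which every replacement by range-restricted clauses with at most two negative literals needs $|D|^{\operatorname{entw}(Q)-o(1)}$ inferences in every model. Here $\operatorname{entw}$ is the entropic width (Theorem 6.1).
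3. The best exponent of such replacements is $k/2$ for the $k$-clique and $2-1/\lceil k/2\rceil$ for the $k$-cycle. It is bounded on a class of condensed queries iff the submodular width is bounded (Corollary 6.3).

The lower bounds are the new part. The upper bounds put known algorithms into clausal form. We do not determine the exponent of every query.

### Related Work

For local consistency methods, which are Horn, the queries that can be decided are characterised by decompositions of their cores [5, 15]. For colourings of single elements, the corresponding result is the duality theorem of Nešetřil and Tardif [22]. Theorem 5.1 allows non-Horn definers of any arity, and function symbols.

Marx [20] introduced submodular width. Algorithms that attain or approach it as an exponent are given in [1, 2]. The lower bounds for Boolean queries in [12, 20] rest on complexity hypotheses; see [3] for a recent account. Unconditional bounds are known for select-project-join plans [10], which do not divide the data. They are also known for circuits that represent or aggregate all matches [7, 13], and entropic width already appears in [13]. Those circuit bounds use datasets with many matches. We know of no earlier unconditional bound on confirming that there is no match when relations may be divided arbitrarily.

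Our Ramsey lemma adapts the partite construction of Nešetřil and Rödl [21], in the iterated form of Hubička and Nešetřil [17]. Making an unknown colouring canonical by Ramsey theory is a method from constraint satisfaction [8]. The uniform relations in our product come from Chan and Yeung [9], and we count their projections as in [2].

## 2. Preliminaries

Clauses are equality-free and clause sets are finite. We fix an infinite set of constants, called *names*. Names occur in datasets and ground instances, but not in the clause sets being instantiated. The *support* $\operatorname{supp}(C)$ of a ground expression $C$ is the set of names in it. A *model* is a set of ground atoms that satisfies all ground instances. If $M$ is a model of $N$ and $\iota$ maps names to names, then $\{A\mid A\iota\in M\}$ is a model of $N$.

Throughout, $q$ is a BCQ, $Q=\lnot A_1\lor\dots\lor\lnot A_k$ is its query clause, and $V=\operatorname{var}(Q)$ is non-empty. Constants and repeated predicate symbols are allowed. A *dataset* is a finite set of atoms over the predicates of $Q$ whose arguments are names or constants of $Q$. It is *$q$-free* if it contains no match of $q$. Reading the variables in $V$ as names gives the dataset $D_Q=\{A_1,\dots,A_k\}$.

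$Q$ is *condensed* if no substitution maps it onto a proper subset of its literals. Every substitution that maps a condensed $Q$ into itself permutes $V$ and the literals. Every query clause is equivalent to a condensed one.

A clause is *guarded* if it is ground or one negative literal contains all its variables. It is *loosely guarded* if any two of its variables, equal or not, occur together in a negative literal. In [24] such clauses must also be simple and covering. Our negative results do not need this, and the clauses we construct satisfy it because they have no compound terms.

A *tree decomposition* of a hypergraph is a tree of vertex sets, called *bags*, such that each edge lies in a bag and the bags containing a given vertex form a non-empty subtree. The hypergraph of $Q$ has the edges $\operatorname{var}(A_i)$. A *clique* is a set of variables any two of which share a literal. Every tree decomposition has a bag containing a given clique.

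$Q$ is *acyclic* if it has a tree decomposition in which each bag lies in an edge, and *cyclic* otherwise. It is *chordal* if it has one in which each bag is a clique. Chordality is equivalent to the absence of chordless cycles of length at least four [14]. $Q$ is acyclic iff it is chordal and each clique lies in an edge [6].

For $h:2^V\to\mathbb R$, let $\operatorname{width}(h)$ be the minimum, over the tree decompositions of $Q$, of the largest value of $h$ on a bag. A *polymatroid* is a monotone submodular $h$ with $h(\emptyset)=0$. It is *edge-dominated* if $h(\operatorname{var}(A_i))\le1$ for all $i$.

- The *submodular width* $\operatorname{subw}(Q)$ is the supremum of $\operatorname{width}(h)$ over edge-dominated polymatroids.
- The *adaptive width* $\operatorname{adw}(Q)$ admits only those of the form $h(S)=\sum_{v\in S}a_v$.
- The *entropic width* $\operatorname{entw}(Q)$ admits those of the form $h(S)=H(Z_S)/\eta$. Here $(Z_v)_{v\in V}$ are finite-valued random variables, $H$ is entropy in bits, and $\eta=\max_iH(Z_{\operatorname{var}(A_i)})>0$.

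Taking independent variables shows that $1\le\operatorname{adw}(Q)\le\operatorname{entw}(Q)\le\operatorname{subw}(Q)$.

Weights $\lambda_i\ge0$ on sets $S_i$ *cover* $U$ if every element of $U$ receives total weight at least 1. Shearer's inequality says that then $h(U)\le\sum_i\lambda_ih(S_i)$ for every polymatroid $h$ (see [2]). We write $\rho^*(U)$ for the least total weight of a cover of $U$ by edges of $Q$.

## 3. From query clauses to replacements

**Definition 3.1.** A clause set $N$ is a *replacement* of $Q$ if, for every dataset $D$, the set $N\cup D$ is satisfiable iff $D$ is $q$-free. It is *conservative* if $N\models Q$ and every structure satisfying $Q$ can be expanded to one satisfying $N$ by interpreting the fresh symbols.

A conservative replacement can stand for $Q$ next to any theory $\Sigma$ that does not use its fresh symbols, in particular a (loosely) guarded one. The replacements we construct are conservative. Our lower bounds do not assume this.

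### The replacement Tree

Let $\mathcal T$ be a rooted tree decomposition of $Q$ with bags $\beta_b$. For each node $b$ and each $i$, take a definer atom $d_{i,b}$ on the variables $\operatorname{var}(A_i)\cap\beta_b$. For each node $b$ other than the root, take a definer atom $s_b$ on the variables that $\beta_b$ shares with its parent. The set $\mathbf{Tree}(Q,\mathcal T)$ consists of all clauses $\lnot A_i\lor d_{i,b}$ and the *node clauses*
$$\bigvee_i\lnot d_{i,b}\ \lor\bigvee_{c\text{ child of }b}\lnot s_c\ \lor\ s_b ,$$
where $s_b$ is omitted at the root. This is separation along $\mathcal T$, except that every piece keeps a projection of every literal. It is a conservative replacement (Lemma A.1).

### The cost of a replacement

A clause is *range-restricted* if each of its variables occurs in a negative literal. Query clauses and (loosely) guarded clauses are range-restricted. A *join clause* is a range-restricted clause with at most two negative literals.

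Any range-restricted clause can be cut into join clauses by repeatedly replacing $\lnot A\lor\lnot A'\lor C$ with
$$\lnot A\lor\lnot A'\lor d(\overline x),\qquad \lnot d(\overline x)\lor C,\tag{3.1}$$
where $d$ is fresh and $\overline x$ lists the variables shared by the two parts. This makes the work of matching a long clause visible. Without it, $Q$ itself would cost nothing on a $q$-free dataset.

**Definition 3.2.** A ground clause *fires* in $M$ if the atoms of all its negative literals are in $M$. For a replacement $N$ by join clauses and a $q$-free dataset $D$, let $\operatorname{cost}(N,D)$ be the minimum, over the models $M$ of $N\cup D$, of the number of ground instances of $N$ that fire in $M$. The *exponent* $e(Q)$ is the infimum of all $w\ge1$ such that some such $N$ has $\operatorname{cost}(N,D)=O(|D|^w)$ on non-empty $q$-free datasets.

Suppose a prover selects all negative literals and splits the resulting positive ground clauses, as in [19]. An open saturated branch is then a model, and its inferences are the instances that fire. The cost therefore charges only for the cheapest open branch, and nothing for finding it.

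**Example 1.** Let $Q=\lnot A(x,y)\lor\lnot B(y,z)\lor\lnot C(z,x)$. One step (3.1) gives a replacement whose cost is quadratic when all $A$- and $B$-atoms agree on $y$. Another replacement is
$$\begin{gathered}\lnot A(x,y)\lor P(y)\lor L(x,y),\qquad \lnot L(x,y)\lor\lnot B(y,z)\lor d_1(x,z),\qquad \lnot d_1(x,z)\lor\lnot C(z,x),\\ \lnot P(y)\lor\lnot C(z,x)\lor d_2(x,y,z),\qquad \lnot d_2(x,y,z)\lor\lnot A(x,y)\lor d_3(y,z),\qquad \lnot d_3(y,z)\lor\lnot B(y,z).\end{gathered}$$
Choose $P(y)$ when $y$ has more than $|D|^{1/2}$ predecessors under $A$, and $L(x,y)$ otherwise. The cost is then $O(|D|^{3/2})$. This is the degree split of [4]. We will see that no replacement by join clauses has a smaller exponent.

## 4. Datasets that imitate a query

Call a family $\mathcal S$ of subsets of $V$ *deficient* if it is closed under subsets, it contains every $\operatorname{var}(A_i)$, and every tree decomposition of $Q$ has a bag outside $\mathcal S$. In our applications, $\mathcal S$ consists of the sets that are guarded, loosely guarded or cheap.

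If $N$ replaces $Q$, then $N\cup D_Q$ is unsatisfiable. By Herbrand's theorem there is a finite set $G$ of ground instances of $N$, with names in $V$, such that $G\cup D_Q$ is unsatisfiable. We call $G$ a *witness* for $N$. Its *size* is the number of distinct atoms in $G\cup D_Q$.

A model of $N$ colours each tuple of names by the atoms of $G$ that hold for it. There are finitely many colours, however deep the terms of the model are. We build a $q$-free dataset in which every such colouring has a part where the colours agree (Lemmas B.1–B.3). That part defines an interpretation of $G\cup D_Q$, and some clause of $G$ must fail in it. This gives the following result.

**Theorem 4.1.** *Let $Q$ be condensed, $\mathcal S$ deficient and $r\ge1$. There are a finite set $X$ of names, a map $\pi:X\to V$, and a $q$-free dataset $E$ with names in $X$ and $E\pi=D_Q$, such that the following holds. For every clause set $N$ with a witness $G$ of size at most $r$, and every model $M$ of $N\cup E$, there is a clause $C\in G$ such that:*

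1. *$\operatorname{supp}(C)\notin\mathcal S$;*
2. *the support of each negative literal of $C$ is in $\mathcal S$;*
3. *for any negative literals $\lnot A,\lnot A'$ of $C$, there is $u:V\to X$ with $\pi\circ u=\mathrm{id}$ and $Au,A'u\in M$.*

## 5. Replacing query clauses by guarded clauses and loosely guarded clauses

The guard of a ground instance has the same support as the instance. So Items 1 and 2 of Theorem 4.1 cannot both hold for a guarded clause. Nor can they hold for a loosely guarded clause when $\mathcal S$ is the family of cliques. In the other direction, the node clauses of **Tree** inherit guards from their bags.

**Theorem 5.1.** *A condensed query clause has a replacement by guarded clauses iff it is acyclic. It has a replacement by loosely guarded clauses iff it is chordal. In both cases the replacement can be chosen conservative, Horn and without compound terms.*

**Example 2.** The chained-only query clause in [24, Section 6] that consists of two triangles sharing a variable is chordal. It can be replaced by loosely guarded clauses, but not by guarded ones. The clause $Q_c$ of the same section has the chordless cycle $x_1,x_3,x_5,x_7$. No set of loosely guarded clauses replaces it, whatever definers and Skolem functions it uses.

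## 6. The cost of handling query clauses

For a join clause, Item 3 of Theorem 4.1 gives an instance that fires and has a large support. Let $\mathcal S$ be the sets of low entropy under a distribution on $V$. The distribution yields a large uniform relation, and we overlay one copy of $E$ for each of its tuples. The resulting dataset maps onto $E$, so it is still $q$-free. Each copy contains an expensive inference, and few copies can share one (Lemma D.1).

**Theorem 6.1.** *Let $Q$ be condensed and cyclic. There are $q$-free datasets $D_1,D_2,\dots$ with $|D_i|\to\infty$ such that every replacement $N$ of $Q$ by join clauses satisfies*
$$\operatorname{cost}(N,D_i)\ge|D_i|^{\operatorname{entw}(Q)-o(1)}.$$

The same exponent is forced if long clauses are kept and charged their fractional cover bound, as for worst-case optimal joins (Remark D.2).

For the upper bound we repeat the case distinction of Example 1. The method is that of [20], in the spirit of the primal algorithm of [1]. What has to be checked is that one clause set, fixed before the data are known, carries it out.

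**Theorem 6.2.** *For every $Q$ and $\varepsilon>0$, there is a conservative replacement $N$ by join clauses with $\operatorname{cost}(N,D)=O(|D|^{\operatorname{subw}(Q)+\varepsilon})$ on non-empty $q$-free datasets. It has no compound terms, and its non-Horn clauses are guarded.*

**Corollary 6.3.** *Every condensed $Q$ satisfies $\operatorname{entw}(Q)\le e(Q)\le\operatorname{subw}(Q)$. Moreover, for condensed query clauses:*

1. *If $Q$ is chordal, then $e(Q)$ is the maximum of $\rho^*(K)$ over its cliques $K$. For a $k$-clique of binary literals this is $k/2$.*
2. *If $Q=\lnot P_1(x_1,x_2)\lor\dots\lor\lnot P_k(x_k,x_1)$ with $k\ge3$, then $e(Q)=2-1/\lceil k/2\rceil$.*
3. *$e(Q)=1$ iff $Q$ is acyclic.*
4. *A class has bounded exponent iff it has bounded submodular width.*

## 7. Discussions and open problems

Zheng and Schmidt [24] ask whether their rules, or new ones, can reach the tractable queries of Marx. Corollary 6.3 gives an answer in terms of cost. Joins, projections and guarded case distinctions reach these queries, and no replacement by join clauses reaches a larger class. Yet by Theorem 5.1, case distinctions never help to make a single query clause (loosely) guarded.

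Three problems remain open. i) Entropic width and submodular width can differ [18], and we do not know $e(Q)$ in that case. ii) Theorem 6.1 concerns a fixed clause set, and the dataset $E$ is enormous. Can $E$ have size polynomial in the number of colours? This would extend the bound to provers that divide the data into a growing number of parts. The bound cannot hold for all algorithms, since fast matrix multiplication beats it on triangles [4]. iii) Our replacements do not depend on the theory. Which pairs of a (loosely) guarded theory and a query can be replaced together by (loosely) guarded clauses?

The appendices contain the proofs.

## Appendix A. Section 3: From query clauses to replacements

**Lemma A.1.** *$\mathbf{Tree}(Q,\mathcal T)$ is a conservative replacement of $Q$.*

*Proof.* Suppose a structure satisfies the clauses and has a match of $q$. Under the match all $d_{i,b}$ hold. By induction from the leaves, so do all $s_b$. The root clause then fails. Hence the clauses entail $Q$.

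Conversely, take a structure satisfying $Q$ and give the definers their least interpretation. Only the root clause could fail. If it did, then descending the tree would give assignments to all bags that satisfy the atoms $d_{i,b}$ and agree on adjacent bags. They combine into one assignment to $V$. For each $i$ some bag $\beta_b$ contains $\operatorname{var}(A_i)$, and there $d_{i,b}$ is equivalent to $A_i$. So the assignment is a match, a contradiction. ∎

## Appendix B. Section 4: Datasets that imitate a query

Fix a deficient family $\mathcal S$. It contains $\emptyset$ and all singletons.

A *complex* is a finite set of vertices with a *sort* map $\pi$ to $V$ and a family of *faces*. A *transversal* is a set of vertices with distinct sorts. Every face $\sigma$ is a transversal with $\pi(\sigma)\in\mathcal S$. The faces are closed under subsets and include all singletons. We write $\sigma[v]$ for the vertex of sort $v$ in $\sigma$. A *homomorphism* preserves sorts and maps faces to faces. It is injective on every transversal.

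A transversal $U$ is *decomposable* if the hypergraph of faces inside $U$ has a tree decomposition with $\pi(\beta)\in\mathcal S$ for every bag $\beta$. A complex is *$j$-sparse* if all its transversals with at most $j$ vertices are decomposable.

For $S,T\in\mathcal S$, let $F_{S,T}$ have vertex set $V$, each variable being its own sort. Its faces are the singletons, the subsets of $S$ and the subsets of $T$. Let $F$ be the disjoint union of all $F_{S,T}$. A disjoint union of copies of $F$ is $j$-sparse for every $j$. Indeed, within each $F_{S,T}$ use the two adjacent bags $U\cap S$ and $U\cap T$, add singleton bags for the other vertices, and connect the resulting trees.

Fix a number $c$ of colours. A complex $X$ is *Ramsey* if every $c$-colouring of its faces admits a homomorphism $f:F\to X$ such that the colour of $f(\alpha)$ depends only on $\pi(\alpha)$, for all faces $\alpha$ of $F$.

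We use the Hales–Jewett theorem [16]. A *line* over a finite non-empty alphabet $\Lambda$ is a word $\ell\in(\Lambda\cup\{*\})^n$ with at least one $*$. For $\tau\in\Lambda$, the word $\ell(\tau)$ has $\tau$ in place of each $*$. The theorem gives an $n$ such that every $c$-colouring of $\Lambda^n$ is constant on $\{\ell(\tau)\mid\tau\in\Lambda\}$ for some line $\ell$.

**Lemma B.1.** *Let $X$ be $j$-sparse, $P$ be $(j+1)$-sparse, $p:P\to X$ a homomorphism and $\sigma$ a face of $X$. There are a $(j+1)$-sparse complex $P'$ and a homomorphism $p':P'\to X$ with the following property. Every $c$-colouring of the faces of $P'$ admits a homomorphism $f:P\to P'$ with $p'\circ f=p$, under which all faces $\tau$ with $p(\tau)=\sigma$ have images of one colour.*

*Proof.* Let $\Lambda$ be the set of faces $\tau$ of $P$ with $p(\tau)=\sigma$. If $|\Lambda|\le1$, take $P'=P$. Otherwise take $n$ from the Hales–Jewett theorem.

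*Construction.* The vertices of a complex $Y$ are the tuples $(x_1,\dots,x_n)$ of vertices of $P$ with $p(x_1)=\dots=p(x_n)\in\sigma$. Such a tuple has the sort of its entries, and $p'$ maps it to $p(x_1)$. A transversal of $Y$ is a face if all its $n$ coordinate projections are faces of $P$. A word $\tau_1\dots\tau_n\in\Lambda^n$ determines the face $\{(\tau_1[v],\dots,\tau_n[v])\mid v\in\pi(\sigma)\}$.

Let $\ell$ be a line and let $x\in p^{-1}(\sigma)$ have sort $v$. The $i$th entry of $f_\ell(x)\in Y$ is $x$ if $\ell_i=*$, and $\ell_i[v]$ otherwise. The map $f_\ell$ is injective. For a transversal $\alpha\subseteq p^{-1}(\sigma)$, the projection of $f_\ell(\alpha)$ is $\alpha$ at each starred coordinate, and a subset of the face $\ell_i$ at any other coordinate $i$. So $f_\ell(\alpha)$ is a face of $Y$ iff $\alpha$ is a face of $P$.

Extend $f_\ell$ to $P$ by sending each $x\notin p^{-1}(\sigma)$ to a new vertex $(x,\ell)$ of the same sort, with $p'(x,\ell)=p(x)$. The complex $P'$ consists of $Y$ and all these new vertices. Its faces are those of $Y$ and the images of faces of $P$ under the maps $f_\ell$. A face containing a vertex $(x,\ell)$ is an image under $f_\ell$, and a face inside $Y$ is a face of $Y$. Hence the faces of $P'$ inside $f_\ell(P)$ are exactly the images under $f_\ell$ of the faces of $P$.

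*Colourings.* A colouring of the faces of $P'$ colours $\Lambda^n$. Take a monochromatic line $\ell$. For $\tau\in\Lambda$, the face $f_\ell(\tau)$ is the one determined by $\ell(\tau)$. So $f=f_\ell$ is as required.

*Sparseness.* Let $U$ be a transversal of $P'$ with at most $j+1$ vertices. If $U\subseteq Y$, then $\pi(U)\subseteq\pi(\sigma)$ and one bag suffices. If $U\subseteq f_\ell(P)$ for some $\ell$, then $U$ is decomposable because $P$ is $(j+1)$-sparse.

Otherwise, choose $\ell$ such that $U$ contains a vertex $(x,\ell)$, and put
$$U_1=U\cap f_\ell(P),\qquad U_2=U\setminus(f_\ell(P)\setminus Y).$$
Both are proper subsets of $U$, and every face inside $U$ lies in one of them. As $X$ is $j$-sparse, $p'(U_1)$ and $p'(U_2)$ are decomposable. Since $U_1\cap U_2\subseteq Y$, the set $p'(U_1\cap U_2)$ is a subset of $\sigma$. It is therefore a face of $X$, and lies in a bag of each decomposition. Pull the decompositions back to $U_1$ and $U_2$, and join these two bags by an edge. This decomposes $U$. ∎

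**Lemma B.2.** *There is a Ramsey complex in which every transversal is decomposable.*

*Proof.* We construct a $j$-sparse Ramsey complex by induction on $j$, up to $j=|V|$. For $j=1$, take the complex with vertex set $V$ and faces $\mathcal S$. It is Ramsey through the homomorphism $\pi$.

Let $X$ be $j$-sparse and Ramsey, with faces $\sigma_1,\dots,\sigma_s$. Let $P_0$ be the disjoint union of copies $F_\varphi$ of $F$, one for each homomorphism $\varphi:F\to X$. Let $p_0:P_0\to X$ act as $\varphi$ on $F_\varphi$. Apply Lemma B.1 to $\sigma_1,\dots,\sigma_s$ in turn. This gives $(j+1)$-sparse complexes $P_1,\dots,P_s$ with homomorphisms $p_i$ to $X$.

Colour the faces of $P_s$. Lemma B.1 gives a homomorphism $P_{s-1}\to P_s$. Pull the colouring back along it, and continue down to $P_0$. These homomorphisms commute with the maps $p_i$, so a colouring that is constant above $\sigma_i$ stays so. Their composite $f:P_0\to P_s$ is therefore such that the colour of $f(\tau)$ depends only on $p_0(\tau)$.

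This defines a colouring of the faces of $X$, with arbitrary colours for faces outside the image of $p_0$. Since $X$ is Ramsey, there is a suitable $\varphi:F\to X$ for this colouring. The restriction of $f$ to $F_\varphi$ shows that $P_s$ is Ramsey. ∎

Let $X$ be given by Lemma B.2 for $c=2^r$, and regard its vertices as names. If $\sigma$ is a face and $A$ is an atom with support $\pi(\sigma)$, let $A\sigma$ result from replacing each $v$ by $\sigma[v]$. Define
$$E=\{A_i\sigma\mid 1\le i\le k,\ \sigma\text{ a face of }X,\ \pi(\sigma)=\operatorname{var}(A_i)\}.$$
Since $F$ maps to $X$, every set in $\mathcal S$ is the image of a face. So $E\pi=D_Q$.

**Lemma B.3.** *If $Q$ is condensed, then $E$ is $q$-free.*

*Proof.* Suppose $\theta$ is a match of $q$ in $E$. Then $\theta$ followed by $\pi$ maps $Q$ into itself, so it permutes $V$ and the literals. Applying the inverse permutation first, we may assume that $v\theta$ is a vertex of sort $v$ for each $v\in V$.

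For each $i$ we have $A_i\theta=A_{i'}\sigma$ for some $i'$ and some face $\sigma$. Applying $\pi$ gives $A_i=A_{i'}$, and so $\operatorname{var}(A_i)\theta=\sigma$ is a face. A decomposition of the transversal $V\theta$ now projects to a tree decomposition of $Q$ with all bags in $\mathcal S$. This contradicts deficiency. ∎

*Proof of Theorem 4.1.* Take $X$, $\pi$ and $E$ as above. Let $\mathcal A$ be the set of atoms in $G\cup D_Q$. Give each face $\sigma$ of $X$ the colour
$$\{A\in\mathcal A\mid\operatorname{supp}(A)=\pi(\sigma),\ A\sigma\in M\}.$$
There are at most $2^r$ colours. Take $f:F\to X$ from the Ramsey property. For $S\in\mathcal S$, let $J_S$ be the common colour of the images of the faces with sort set $S$. Put $J=\bigcup_{S\in\mathcal S}J_S$.

Let $u_{S,T}:V\to X$ be the restriction of $f$ to $F_{S,T}$. For every $A\in\mathcal A$ whose support lies in $S$ or in $T$,
$$A\in J\iff Au_{S,T}\in M.\tag{B.1}$$

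Taking $S=T=\operatorname{var}(A_i)$ gives $A_iu_{S,S}\in E\subseteq M$. Hence $D_Q\subseteq J$. As $G\cup D_Q$ is unsatisfiable, some $C\in G$ is false in $J$.

The atoms of the negative literals of $C$ are in $J$, which gives Item 2. Item 3 follows from (B.1) with $S=\operatorname{supp}(A)$ and $T=\operatorname{supp}(A')$. Finally, suppose $S=\operatorname{supp}(C)\in\mathcal S$. By (B.1), $Cu_{S,S}$ is false in $M$. But it is a ground instance of a clause of $N$, because $N$ contains no names. This contradiction proves Item 1. ∎

## Appendix C. Section 5: Replacing query clauses by guarded clauses and loosely guarded clauses

*Proof of Theorem 5.1.* If: Use $\mathbf{Tree}(Q,\mathcal T)$ and Lemma A.1. The clauses $\lnot A_i\lor d_{i,b}$ are guarded. If $\beta_b\subseteq\operatorname{var}(A_i)$, then $\lnot d_{i,b}$ guards the node clause of $b$. If $\beta_b$ is a clique, then any two of its variables occur together in some $\lnot d_{i,b}$.

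Only if: Let $N$ be a replacement. In the guarded case, let $\mathcal S$ consist of the subsets of the sets $\operatorname{var}(A_i)$. In the loosely guarded case, let it consist of the cliques. If $Q$ is not acyclic, respectively not chordal, then $\mathcal S$ is deficient.

Take a witness for $N$ and apply Theorem 4.1 with its size as $r$. Since $E$ is $q$-free, $N\cup E$ has a model. We obtain an instance $C=C_0\theta$ of some $C_0\in N$ that satisfies Items 1 and 2. Every name in $C$ occurs in $x\theta$ for a variable $x$ of $C_0$. By Item 1, $C_0$ is not ground.

If $C_0$ is guarded, the instance of its guard has support $\operatorname{supp}(C)$, which is then in $\mathcal S$ by Item 2. If $C_0$ is loosely guarded, any two names of $C$ occur together in a negative literal. The support of that literal is a clique by Item 2, so $\operatorname{supp}(C)$ is a clique. Both cases contradict Item 1. ∎

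## Appendix D. Section 6: The cost of handling query clauses

**Lemma D.1.** *Let $Q$ be condensed, $1\le w<\operatorname{entw}(Q)$ and $r\ge1$. There are arbitrarily large $q$-free datasets $D$ such that $\operatorname{cost}(N,D)\ge|D|^w$ for every replacement $N$ by join clauses with a witness of size at most $r$.*

*Proof.* Choose $Z=(Z_v)_{v\in V}$ such that every tree decomposition has a bag of entropy greater than $w\eta$, where $\eta=\max_iH(Z_{\operatorname{var}(A_i)})>0$. By continuity we may take all probabilities rational. The family
$$\mathcal S=\{S\subseteq V\mid H(Z_S)\le w\eta\}$$
is deficient. Let $\eta'$ be the least $H(Z_U)$ with $U\notin\mathcal S$, so $\eta'>w\eta$. Take $X$, $\pi$ and $E$ from Theorem 4.1.

*A uniform relation.* Let $n$ be a multiple of the denominators of the probabilities. Let $R$ be the set of sequences of $n$ outcomes of $Z$ in which the relative frequency of each outcome equals its probability. For $t\in R$, let $t(v)$ be the sequence of $v$-components. Put $R_S=\{t|_S\mid t\in R\}$.

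Permutations of the $n$ positions act transitively on $R$ and commute with projection. So every element of $R_S$ has exactly $|R|/|R_S|$ extensions in $R$, and $R_S$ consists of all sequences with the frequencies of $Z_S$. If $Z$ has $a$ outcomes, the standard estimate [11, Chapter 11] gives
$$(n+1)^{-a}\,2^{nH(Z_S)}\le|R_S|\le2^{nH(Z_S)}.\tag{D.1}$$

*The dataset.* For $t\in R$, let $\iota_t$ send each $x\in X$ to the pair $(x,t(\pi(x)))$, regarded as a name. Put $D=\bigcup_{t\in R}E\iota_t$. Deleting second components maps $D$ onto $E$, so $D$ is $q$-free. An atom of $E$ above $A_i$ has $|R_{\operatorname{var}(A_i)}|$ images. Hence $|D|\le|E|\,2^{n\eta}$, and $|D|\to\infty$ as $n$ grows.

*Counting inferences.* Let $M$ be a model of $N\cup D$. For each $t\in R$, the set $M_t=\{A\mid A\iota_t\in M\}$ is a model of $N\cup E$. Theorem 4.1 gives a clause $C$ with support $U\notin\mathcal S$. It is an instance of a non-ground join clause, so it has one or two negative literals. By Item 3, some $Cu$ fires in $M_t$. Thus $C_t=Cu\iota_t$ is a ground instance of $N$ that fires in $M$.

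The names in $C_t$ are the pairs $(u(v),t(v))$ for $v\in U$. So $C_t$ determines $U$ and $t|_U$. A given clause therefore equals $C_t$ for at most $|R|/|R_U|$ tuples $t$. It follows that the number of instances firing in $M$ is at least
$$\min_{U\notin\mathcal S}|R_U|\ \ge\ (n+1)^{-a}\,2^{n\eta'}.$$
For large $n$ this exceeds $|E|^w2^{nw\eta}\ge|D|^w$. ∎

*Proof of Theorem 6.1.* First, a cyclic $Q$ has $\operatorname{entw}(Q)\ge\operatorname{adw}(Q)>1$. If some clique $K$ lies in no edge, give its variables weight $1/(|K|-1)$. Otherwise there is a chordless cycle of length at least four, and we give its variables weight $1/2$. All other variables get weight 0. In both cases every edge has weight at most 1. Every tree decomposition has a bag that contains $K$, respectively three variables of the cycle, and this bag has weight greater than 1.

Now choose numbers $1\le w_i<\operatorname{entw}(Q)$ converging to $\operatorname{entw}(Q)$. Let $D_i$ be given by Lemma D.1 for $w=w_i$ and $r=i$, with $|D_i|\ge i$. Every replacement $N$ by join clauses has a witness. So $\operatorname{cost}(N,D_i)\ge|D_i|^{w_i}$ for all sufficiently large $i$. ∎

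**Remark D.2.** Let $N$ be any range-restricted replacement, with witness $G$. Suppose the $j$th negative literal of a clause has $n_j$ instances whose atom is in $M$. Charge the clause the least value of $\prod_jn_j^{\lambda_j}$, over the covers $\lambda$ of its variables by its negative literals. For large $n$, every model of $N\cup D$ in the proof of Lemma D.1 still incurs a charge of at least $|D|^w$.

Indeed, one clause $C\in G$ is obtained for at least $|R|/|G|$ tuples $t$. Let $S_j$ be the supports of its negative literals. By Item 3, each such $t$ gives an atom in $M$ that instantiates the $j$th literal and determines $t|_{S_j}$. So $n_j\ge\max(1,|R_{S_j}|/|G|)$, and we may assume $\lambda_j\le1$. The weights $\lambda_j$ on the sets $S_j$ cover $\operatorname{supp}(C)$. By (D.1) and Shearer's inequality, the charge is at least $2^{n\eta'}/n^{O(1)}$.

*Proof of Theorem 6.2.* Choose a rational $W$ with $\operatorname{subw}(Q)<W\le\operatorname{subw}(Q)+\varepsilon$. Let $\delta>0$ be such that 1 and $W$ are multiples of $\delta$. A *profile* is a map $g:2^V\to\{0,\delta,\dots,W\}$ with $g(\emptyset)=0$ and $g(\operatorname{var}(A_i))\le1$ for all $i$. It is *final* if it is monotone and
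$$g(S\cup T)+g(S\cap T)\le g(S)+g(T)+\delta\quad\text{for all }S,T.$$
For small enough $\delta$, every final profile has $\operatorname{width}(g)<W$. Otherwise, a sequence of counterexamples with $\delta\to0$ has a convergent subsequence. Its limit is an edge-dominated polymatroid of width $W>\operatorname{subw}(Q)$, which is impossible. Fix such a $\delta$.

*The clause set.* We build a tree of profiles. A node with profile $g$ has its own definer atom $d_S$, on the variables $S$, for each $S$ with $g(S)<W$. Primes mark the definers of its children.

At the root, $g$ is 0 on $\emptyset$, 1 on the non-empty sets $\operatorname{var}(A_i)$, and $W$ elsewhere. Add the unit clause $d_\emptyset$. For each non-empty edge $S$, choose one $i$ with $\operatorname{var}(A_i)=S$ and add $\lnot A_i\lor d_S$. Expand each node by the first case that applies.

1. There are $S\subset T$ with $g(S)>g(T)$. Create a child that lowers $g(S)$ to $g(T)$, and add $\lnot d_T\lor d'_S$.

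2. There are $S,T$ with $g(S\cup T)+g(I)\ge g(S)+g(T)+2\delta$, where $I=S\cap T$. By monotonicity, $g(S),g(T)<W$. Create a child that lowers $g(S\cup T)$ to $\gamma=g(S)+g(T)-g(I)+\delta$. If $g(I)=0$, add $\lnot d_S\lor\lnot d_T\lor d'_{S\cup T}$. If $g(I)>0$, create a second child that instead lowers $g(I)$ by $\delta$, take a fresh atom $l_T$ on the variables $T$, and add
$$\lnot d_T\lor l_T\lor d''_I,\qquad\lnot d_S\lor\lnot l_T\lor d'_{S\cup T}.$$

3. The profile is final. Choose $\mathcal T$ with $g(\beta)<W$ for all its bags $\beta$. Add a fresh copy of $\mathbf{Tree}(Q,\mathcal T)$, with the guard $\lnot d_{\beta_b}$ added to the node clause of each $b$. Cut these clauses into join clauses by (3.1), always taking the current guard first.

In Cases 1 and 2, each definer whose value is unchanged in a child is copied to that child by a clause $\lnot d_U\lor d'_U$ or $\lnot d_U\lor d''_U$. Every child lowers one value by at least $\delta$, so the tree is finite. Let $N$ be the resulting set of join clauses.

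*Correctness.* Suppose a structure satisfying $N$ has a match of $q$. Under the match, all definers $d_S$ of the root hold. If all those of an inner node hold, then so do all those of one of its children. We reach a leaf, where a clause fails as in Lemma A.1. So $N\models Q$.

Conversely, take a structure satisfying $Q$. Interpret all $d_S$ and $l_T$ as full relations, and give the definers introduced in Case 3 their least interpretation. By the argument of Lemma A.1, this satisfies $N$.

*Cost.* Let $D$ be $q$-free and $m=|D|\ge1$. We extend $D$ to a model from the root downwards, so that each $d_S$ has at most $m^{g(S)}$ tuples. Definers take their least interpretation, except at the disjunction in Case 2. The bound is immediate at the root, for copies and in Case 1. It also holds in Case 2 with $g(I)=0$, where the join has at most $m^{g(S)+g(T)}\le m^\gamma$ tuples.

At the disjunction, call an $I$-tuple *heavy* if it has more than $m^{g(T)-g(I)+\delta}$ extensions in $d_T$. Put the heavy tuples into $d''_I$. There are at most $m^{g(I)-\delta}$ of them. Put the tuples of $d_T$ whose $I$-part is not heavy into $l_T$. The join of $d_S$ and $l_T$ then has at most $m^\gamma$ tuples.

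Hence each clause from Cases 1 and 2 fires at most $m^W$ times. A clause with guard $A_i$ fires at most $m$ times. In Case 3, each definer made by (3.1) guards the rest of its clause and has no more tuples than $d_{\beta_b}$. So these clauses also fire at most $m^W$ times each. None of them fails, since $D$ is $q$-free. Thus $\operatorname{cost}(N,D)\le|N|\,m^W$. ∎

*Proof of Corollary 6.3.* The upper bound is Theorem 6.2. The lower bound follows from Lemma D.1 if $\operatorname{entw}(Q)>1$, and from Definition 3.2 otherwise.

Item 1: Take a tree decomposition into cliques. Shearer's inequality gives $\operatorname{subw}(Q)\le\max_K\rho^*(K)$. Conversely, for each clique $K$, linear programming duality gives non-negative weights on $K$ with total $\rho^*(K)$ and at most 1 on each edge. Every tree decomposition has a bag containing $K$, so $\operatorname{adw}(Q)\ge\rho^*(K)$.

Item 2: Put $l=\lceil k/2\rceil$. The $k$-cycle has submodular width $2-1/l$ (see [12]). For the entropic width we use the clique embedding of [12]. Let $k=2l-1$. Take an independent uniform bit for each of the $k$ arcs of $l-1$ consecutive variables, and let $Z_v$ list the bits of the arcs through $v$. Each edge meets $l$ arcs, so $\eta=l$.

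Any two arcs intersect or are joined by an edge. In a tree decomposition, the bags meeting a given arc form a subtree, and these subtrees therefore intersect pairwise. So they have a common bag, whose entropy is $2l-1$. Hence $\operatorname{entw}(Q)\ge2-1/l$. For $k=2l$, replace one variable of the $(2l-1)$-cycle by two adjacent variables lying in the same arcs.

Item 3: An acyclic $Q$ has exponent 1 by Item 1. A cyclic $Q$ has $\operatorname{entw}(Q)>1$, as shown in the proof of Theorem 6.1.

Item 4: We have $\operatorname{adw}(Q)\le e(Q)\le\operatorname{subw}(Q)$. Marx [20] proves that a class of hypergraphs has bounded adaptive width iff it has bounded submodular width. ∎

## References

[1] M. Abo Khamis and H. Chen, *Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time*, arXiv:2603.13624, 2026.

[2] M. Abo Khamis, H. Q. Ngo, and D. Suciu, *What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another?*, in Proc. PODS'17, ACM, 2017; full version arXiv:1612.02503.

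[3] M. Abo Khamis, H. Q. Ngo, and D. Suciu, *Query optimization and evaluation via information theory: A tutorial*, arXiv:2604.04893, 2026.

[4] N. Alon, R. Yuster, and U. Zwick, *Finding and counting given length cycles*, Algorithmica, 17 (1997).

[5] A. Atserias, A. Bulatov, and V. Dalmau, *On the power of k-consistency*, in Proc. ICALP'07, Springer, 2007.

[6] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis, *On the desirability of acyclic database schemes*, J. ACM, 30 (1983).

[7] C. Berkholz and H. Vinall-Smeeth, *Factorised representations of join queries: Tight bounds and a new dichotomy*, arXiv:2503.20438, 2025.

[8] M. Bodirsky, F. Madelaine, and A. Mottet, *A proof of the algebraic tractability conjecture for monotone monadic SNP*, SIAM J. Comput., 50 (2021).

[9] T. H. Chan and R. W. Yeung, *On a relation between information inequalities and group theory*, IEEE Trans. Inform. Theory, 48 (2002).

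[10] H. Chen and M. Schneider, *Intermediate relation size bounds for select-project-join query plans: Asymptotically tight characterizations*, arXiv preprint, 2024.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[12] A. Z. Fan, P. Koutris, and H. Zhao, *The fine-grained complexity of Boolean conjunctive queries and sum-product problems*, in Proc. ICALP'23, LIPIcs, 2023.

[13] A. Z. Fan, P. Koutris, and H. Zhao, *Tight bounds of circuits for sum-product queries*, Proc. ACM Manag. Data, 2 (2024).

[14] F. Gavril, *The intersection graphs of subtrees in trees are exactly the chordal graphs*, J. Combin. Theory Ser. B, 16 (1974).

[15] G. Greco and F. Scarcello, *The power of local consistency in conjunctive queries and constraint satisfaction problems*, SIAM J. Comput., 46 (2017).

[16] A. W. Hales and R. I. Jewett, *Regularity and positional games*, Trans. Amer. Math. Soc., 106 (1963).

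[17] J. Hubička and J. Nešetřil, *All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms)*, Adv. Math., 356 (2019).

[18] M. Lanzinger, T. C. Merkl, and D. Suciu, *Separating notions of graph width: the adaptive, normal, linear, entropic, and submodular width*, arXiv:2609.40018, 2026.

[19] R. Manthey and F. Bry, *SATCHMO: A theorem prover implemented in Prolog*, in Proc. CADE'88, Springer, 1988.

[20] D. Marx, *Tractable hypergraph properties for constraint satisfaction and conjunctive queries*, J. ACM, 60 (2013).

[21] J. Nešetřil and V. Rödl, *The partite construction and Ramsey set systems*, Discrete Math., 75 (1989).

[22] J. Nešetřil and C. Tardif, *Duality theorems for finite structures (characterising gaps and good characterisations)*, J. Combin. Theory Ser. B, 80 (2000).

[23] R. A. Schmidt and U. Hustadt, *A resolution decision procedure for fluted logic*, in Proc. CADE'00, Springer, 2000.

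[24] S. Zheng and R. A. Schmidt, *Querying guarded fragments via resolution*, arXiv:2002.02228, 2020.

[25] S. Zheng and R. A. Schmidt, *Saturation-based Boolean conjunctive query answering and rewriting for the guarded quantification fragments*, arXiv:2208.05365, 2022.
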